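# Minimizing the weighted number of late jobs on random single-machine instances with bounded processing times

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyse the problem $1\mid r_j\mid\sum w_jU_j$ on random instances with bounded integer processing times, a restriction under which it remains strongly $\mathcal{NP}$-hard. The instances come from a standard generator: lengths and weights follow a fixed finite distribution, release dates are uniform on a horizon proportional to $n$, and margins are uniform below $M=O(n)$. We assume that the machine is overloaded, that the load avoids finitely many exceptional values, and that the best ratio of weight to length is attained by unit jobs. Then, for every $M$, an optimal schedule is found in polynomial time with high probability. The time is $O(n^2)$ if $M\gg\log n$.

We also determine how many cuts the master problem of Sadykov's branch-and-check algorithm needs to reach the optimal value. With high probability it needs none if $M\gg n^{1/3}$. If $\log n\ll M\ll n^{1/3}$ and some non-unit job type has a ratio above the critical one, then $\Theta(n/M^3)$ no-good cuts are necessary and sufficient. Finally, we prove a smoothed polynomial bound for arbitrary weights, when the load is bounded and the windows are randomly enlarged by up to a fixed fraction of the maximum window length.

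## 1 Introduction

We are given jobs $N=\{1,\dots,n\}$ and one machine that works without preemption. Job $j$ has processing time $p_j$ and weight $w_j$. It is on time if it is processed between its release date $r_j$ and its due date $d_j$. The problem $1\mid r_j\mid\sum w_jU_j$ asks for a schedule in which the late jobs have least total weight.

Strong $\mathcal{NP}$-hardness goes back to Lenstra et al. [14]. Elffers and de Weerdt [10] showed that even feasibility is $\mathcal{NP}$-complete when all processing times are 2 or 3.

Several restrictions make the problem tractable. Lawler and Moore [13] gave a pseudopolynomial algorithm for a common release date, and Lawler [12] gave one for the preemptive problem. Baptiste [1] solved the case of equal processing times. Further algorithms are known for few distinct dates [11] and for few overlapping windows [20]. For feasibility, small margins [4] and a small "proper level" [15] have been used as parameters.

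Exact methods do much better in experiments than the worst case suggests. Sadykov [16] proposed a branch-and-check algorithm whose master problem has one binary variable per job. On 140-job instances from the generator of Dauzère-Pérès and Sevaux [7], it used on average 61.7 infeasibility cuts for the narrowest windows and 3.9 for the widest. Detienne [8] later solved all 350-job instances of his test bed.

To our knowledge, no polynomial bound was known for such random instances. Beier and Vöcking [2] proved one for random knapsack problems, and Dey et al. [9] for random packing programs with a fixed number of constraints. The general smoothed analysis of [3] requires a pseudopolynomial algorithm, so it does not apply here.

This paper gives three results, all for bounded integer processing times.

- **Polynomial time at every window width** (Theorems 2 and 4). Let the generator of [7] draw margins below $M=O(n)$. With high probability an optimal schedule is found in polynomial time, and in time $O(n^2)$ if $M/\log n\to\infty$. For $M\le\log^2 n$, the polynomial bound needs no further assumption. The other statements assume an overloaded machine, a non-exceptional load, and unit jobs with the best ratio $w_j/p_j$. These assumptions hold for all parameter choices of the test sets "s" and "d" in [16], with positive processing times.
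- **A threshold for branch-and-check** (Theorem 5). Under the same assumptions, the master problem of [16] has the optimal value with high probability when $M\gg n^{1/3}$. For $\log n\ll M\ll n^{1/3}$ it needs $\Theta(n/M^3)$ no-good cuts, provided that some non-unit job type has a ratio above the critical one.
- **A smoothed bound** (Theorem 3). Take any instance with polynomially bounded window lengths, and with bounded load on the scale of its longest window. Enlarge each window at random by up to a fixed fraction of that scale. With high probability the resulting instance is solvable in polynomial time for all weights.

Section 2 introduces the master problem and the random model. Section 3 develops a dynamic program, which Section 4 applies to narrow and perturbed windows. Section 5 treats wide windows, and Section 6 counts the cuts. Section 7 discusses what remains open. Two technical lemmas are proved in the Appendix.

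## 2 The master problem and the random instances

Dates, processing times, starting times and interval endpoints are integers. We assume $1\le p_j\le P$, where $P\ge2$. The *window* of job $j$ is $W_j=[r_j,d_j]$, its *margin* is $d_j-r_j-p_j\ge0$, and its *ratio* is $w_j/p_j$. A set $S$ of jobs is *feasible* if all its jobs can be on time. We write $p(S)$ and $w(S)$ for its total length and weight. The aim is to find the maximum weight $\mathrm{OPT}$ of a feasible set.

For an interval $I$, put
$$S(I)=\{j\in S:W_j\subseteq I\},\qquad \sigma_S(I)=|I|-p(S(I)).$$
We call $\sigma_S(I)$ the *slack* of $I$. A job $c$ *spans* $[a,b]$ if $r_c<a$ and $d_c>b$.

The master problem of [16] uses the inequalities of Sadykov and Wolsey [17]. It maximizes $\sum_l w_lx_l$ over binary vectors $x$ subject to
$$\sum_{l\in N}c_l(I)\,x_l\le|I|\qquad\text{for all }I=[r_i,d_j]\text{ with }r_i<d_j,\tag{1}$$
where
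$$c_l([a,b])=\big(\min\{b-a,\ p_l,\ r_l+p_l-a,\ b-d_l+p_l\}\big)^+ .$$
An on-time job $l$ spends at least $c_l(I)$ time units in $I$, and $c_l(I)=p_l$ if $W_l\subseteq I$. Hence a solution of (1) has nonnegative slack in every interval. A *no-good cut* is an inequality $\sum_{j\in Q}x_j\le|Q|-1$ for an infeasible set $Q$.

In a *Schrage schedule*, whenever the machine is free and some job is available, an available job of smallest due date is started. The next lemma is a form of Carlier's theorem [6].

**Lemma 1** *Suppose that every interval $I$ with $S(I)\neq\emptyset$ satisfies $\sigma_S(I)\ge0$, and also $\sigma_S(I)\ge p_c$ for each $c\in S$ that spans $I$. Then every Schrage schedule of $S$ is feasible.*

**Proof.** Suppose that a job with due date $b$ is late. Take the longest run $J$ of jobs that ends with this job, contains no idle time, and has all due dates at most $b$. Let $J$ start at time $t$, and let $a$ be its smallest release date. Since $t+p(J)>b$, we have $\sigma_S([a,b])<t-a$. Thus $a<t$, and a job $c$ with $d_c>b$ completes at $t$. By the Schrage rule, $c$ started before $a$. So $c$ spans $[a,b]$ and $t-a<p_c$, a contradiction. $\square$

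We also use three folklore facts.

**Lemma 2**

1. *Any two sequences of $P$ numbers from $\{1,\dots,P\}$ have nonempty subsequences with equal sums.*
2. *Any sequence of $g$ integers has a nonempty subsequence whose sum is divisible by $g$.*
3. *Any sequence of integers has a subsequence of fewer than $g$ terms with the same sum modulo $g$.*

**Proof.** For 1, let the first sequence have the smaller total. Match each of its $P+1$ partial sums with the least partial sum of the second that is at least as large. The differences lie in $\{0,\dots,P-1\}$, so two coincide. For 2, two partial sums agree modulo $g$. Repeated use of 2 gives 3. $\square$

A *standard random instance* has $n$ independent jobs. For each job the following are drawn independently:

- the *type* $(p_j,w_j)$, from a fixed distribution on finitely many pairs of positive integers;
- the release date, uniformly from $\{0,\dots,H-1\}$, where $H=Kn+O(1)$ and $K>0$ is fixed;
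- the margin, uniformly from $\{0,\dots,M-1\}$, where $M=M(n)=O(n)$.

The algorithms may use these parameters. Hidden constants may depend on $K$, on the type distribution and on the bound for $M/n$. We write *whp* for "with probability tending to 1".

The load of the jobs with ratio at least $x$ is the step function
$$\rho(x)=\mathbb E\big[p_j\mathbf 1\{w_j\ge xp_j\}\big]/K .$$
Put
$$b^*=\sqrt{H^2+M^2},\qquad \theta^*=\frac{H+M+b^*}{2H}.$$
Informally, $\theta^*$ is the largest load that the machine can accept uniformly over the horizon. It tends to 1 when $M=o(n)$. For wide windows we assume the following.

**(A1)** The largest ratio is attained by a type with processing time 1.

**(A2)** $M/H$ converges, and $\lim\theta^*$ is smaller than $\rho(0)$ and is not one of the finitely many values of $\rho(\cdot)$.

By (A2), there is a *critical ratio* $\pi$ such that
$$\rho^+<\lim\theta^*<\rho,\tag{2}$$
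where $\rho:=\rho(\pi)$, and $\rho^+$ is the load of the jobs with ratio greater than $\pi$.

**Remark.** The test sets "s" and "d" of [16] have $H\sim K_1n$ and $M\sim K_2n$ with $K_1,K_2\in\{1,5,10,20\}$. We take processing times uniform on $\{1,\dots,100\}$. Then (A1) is immediate. In all sixteen cases $\lim\theta^*$ is irrational and smaller than $\rho(0)=50.5/K_1$. The values of $\rho(\cdot)$ are rational, so (A2) holds.

## 3 The dynamic programming algorithm

In this section the instance is arbitrary. Let $L\ge P$ bound the window lengths. Call an interval $I$ *crowded* if $N(I)\ne\emptyset$ and $\sigma_N(I)<P$. Let $\kappa$ be the largest number of pairwise disjoint crowded intervals inside the window of one job. It can be computed greedily.

Deleting the time not covered by any window leaves $\kappa$ unchanged. We may therefore assume that all windows lie in $[0,T]$ with $T\le nL$. Number the jobs by nondecreasing due date, and put $q=(2\kappa+5)P$.

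Consider a schedule of a feasible set and an index $j$. Scheduled jobs of index at most $j$ are *low*, and the others are *high*. A job *waits* at time $t$ if it is released before $t$ and starts at $t$ or later. A time $t$ is *$j$-light* if it is not interior to the processing of a job and at most $q$ low jobs wait at $t$.

Proposition 1 shows that light times can be made frequent. Its proof exchanges sets of jobs of equal total length. Such exchanges have been used for parallel machines without release dates, for example in [5].

**Proposition 1** *Every feasible set has a feasible schedule with the following property. For each $j$, among any $q$ high jobs that complete by $d_j$, one starts at a $j$-light time.*

**Proof.** Let $\tau_1$ be the smallest right end of a crowded interval. Let $\tau_{i+1}$ be the smallest right end of a crowded interval that begins after $\tau_i$. Every crowded interval contains one of these points, and every window contains at most $\kappa+1$ of them.

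Take any feasible schedule. If $\tau_i$ is interior to the processing of a job, cut $[0,T]$ at the start and at the completion of that job. Otherwise cut at $\tau_i$. Call the resulting intervals *cells*. Each job is processed inside one cell, and each window overlaps at most $2\kappa+5$ cells. A cell with some $\tau_i$ in its interior holds a single job and will never be changed.

Consider any other cell, with a set of jobs that can be scheduled *preemptively* inside it. Truncate their windows to the cell. An interval spanned by one of these jobs lies in the interior of the cell. It is therefore not crowded, and the windows that it contains were not truncated. By Lemma 1, the Schrage schedule of the cell is feasible. We always use this schedule, giving priority to the smallest index.

Suppose that a cell contains a set $A$ of $P$ jobs and a later cell contains a set $B$ of $P$ jobs such that

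- all indices in $B$ are smaller than all indices in $A$;
- all jobs of $B$ are released by the time the first job of $A$ starts.

Choose nonempty $A'\subseteq A$ and $B'\subseteq B$ with $p(A')=p(B')$. Process $A'$ preemptively in the time used by $B'$, and conversely. Both sets respect their windows, so we can rebuild feasible Schrage schedules in the two cells. The sum $\sum_i i\,p_i\,\mathrm{cell}(i)$ strictly increases, where cells are numbered from left to right. Hence we eventually reach a schedule with no such pair $A,B$.

Now take $q$ high jobs that complete by $d_j$. They are all processed inside the window $W$ of the earliest one. So $P$ of them lie in one cell. Let $t$ be the first starting time among these $P$ jobs. By the Schrage rule, every low job waiting at $t$ belongs to a later cell. That cell overlaps $W$ and contains fewer than $P$ such jobs. Thus $t$ is $j$-light. $\square$

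The algorithm uses the job sets
$$X(j,a,b)=\{i\le j:\ a\le r_i<b\},$$
as in the dynamic programs of Lawler [12] and Baptiste [1].

**Theorem 1** *The problem $1\mid r_j\mid\sum w_jU_j$ can be solved with $n^4L^{O((\kappa+1)P^2)}$ arithmetic operations.*

**Proof.** A *state* is a tuple $(j,a,b,U)$ with $0\le j\le n$ and $0\le a<b\le T$. Here $U$ is a set of unit time slots that differs from $[a,b]$ in at most $(3q+2)P$ slots, all inside $[a,a+L]\cup[b-2L,b+L]$. Its value $\phi(j,a,b,U)$ is the maximum of 0 and the following expressions, whenever their arguments are states:

1. $\phi(j-1,a,b,U)$;
2. $w_j+\phi(j-1,a,b,U\setminus E)$, where $j\in X(j,a,b)$ and $E\subseteq U\cap W_j$ consists of $p_j$ consecutive slots;
3. $\phi(j,a,t,U_1)+\phi(j,t,b,U_2)$, where $a<t<b$ and $U_1,U_2$ partition $U$.

These values can be computed within the stated bound. Each is the weight of a subset of $X(j,a,b)$ scheduled on time inside $U$.

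Fix an optimal set $S$ and its schedule from Proposition 1. Let $U(j,a,b)$ consist of the slots used by $S\cap X(j,a,b)$ and the idle slots of $[a,b]$. Call $(j,a,b)$ *good* if

- $a$ and $b$ are $j$-light;
- at most $q+2$ high jobs are processed in $[a,b]$, all of them inside $[b-2L,b]$.

For a good triple, $U(j,a,b)$ differs from $[a,b]$ only in slots used by these high jobs or by low jobs waiting at $a$ or $b$. So it defines a state.

We show by induction on $j+b-a$ that this state has value at least $w(S\cap X(j,a,b))$. This is clear for $j=0$. If a $j$-light time $t$ lies strictly between $a$ and $b$, then $(j,a,t)$ and $(j,t,b)$ are good, and expression 3 applies.

Otherwise it suffices to show that $(j-1,a,b)$ is good, since expression 1 or 2 then applies. This is immediate unless $j$ is processed in $[a,b]$. In that case $a<d_j$. The first time at or after $d_j$ that is not interior to a job is $j$-light, so it is at least $b$. Therefore $b<d_j+P$, and job $j$ is processed inside $[b-2L,b]$.

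Among the high jobs in $[a,b]$, at most one completes after $d_j$ and at most one starts at $a$. By Proposition 1 there are fewer than $q$ others. Together with $j$ this makes at most $q+2$ jobs, as required.

The triple $(n,0,T)$ is good, so its state has value $\mathrm{OPT}$. $\square$

## 4 Narrow and perturbed time windows

We now bound $\kappa$ when the windows are independent random intervals. Put
$$\mu(I)=\mathbb E|N(I)|,\qquad k(I)=\max\{1,\lfloor|I|/P\rfloor\}.$$
A crowded interval $I$ contains at least $k(I)$ windows, and $|I|\le2Pk(I)$.

**Lemma 3** *Let $\mathcal I$ be a family of intervals with $\sum_{I\in\mathcal I}\mu(I)^{k(I)}/k(I)!\le z$. The probability that $\mathcal I$ contains $x$ pairwise disjoint crowded intervals is at most $z^x/x!$.*

**Proof.** Disjoint intervals contain the windows of different jobs. By independence and a union bound over these jobs, given disjoint intervals are all crowded with probability at most $\prod\mu(I)^{k(I)}/k(I)!$. Now sum over the sets of $x$ intervals. $\square$

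For standard random instances, fix constants $\lambda\ge n/H$, $D=5P$ and $0<\varepsilon\le e^{-3}/(\lambda D)$. Call a job *short* if $|W_j|\le\varepsilon M$. An interval of length at most $Dk$ contains on average at most $\lambda Dk\min\{\varepsilon,Dk/M\}$ windows of short jobs. The probability that it contains at least $k$ of them is therefore at most
$$\gamma_k:=\big(e\lambda D\min\{\varepsilon,Dk/M\}\big)^k .$$
For each fixed integer $m\ge0$ and all $k\ge m$,
$$\gamma_k=O\big((k/M)^m e^{-2k}\big).\tag{3}$$

**Theorem 2** *If $M\le\log^2n$, the algorithm of Theorem 1 solves a standard random instance in polynomial time whp.*

**Proof.** Take $L=M+P$. For each of the $H$ intervals $[r,r+L]$ with $0\le r<H$, apply Lemma 3 to its subintervals of length at most $\varepsilon M$. The term of $I$ is at most $\gamma_{k(I)}$, so (3) with $m=1$ gives $z=O(1)$.

Take $x=\lceil2\log n/\log\log n\rceil$. Then $Hz^x/x!\to0$. A window contains only $O(1)$ disjoint intervals longer than $\varepsilon M$. Hence $\kappa=O(\log n/\log\log n)$ whp, and $L^{O(\kappa+1)}=n^{O(1)}$. $\square$

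The next result is a smoothed bound in the spirit of Spielman and Teng [18].

**Theorem 3** *Fix $P$ and $\Lambda\ge1$, and let $M\le n^\Lambda$. Take any instance with processing times at most $P$, window lengths at most $\Lambda M$, and at most $\Lambda M$ jobs released in any interval of length $M$. Decrease each release date and increase each due date by independent amounts, uniform on $\{0,\dots,M-1\}$. With probability at least $1-1/n$, the algorithm of Theorem 1 solves the perturbed instance in polynomial time for all weight vectors.*

**Proof.** Take $L=(\Lambda+2)M+P$. If $M$ is below a constant, so are $L$ and $\kappa$. Assume therefore that $M$ is large.

Let $J$ be the largest possible perturbed window of some job. Apply Lemma 3 to the subintervals $I$ of $J$ of length at most $e^{-3}M/(2P\Lambda)$. If $I$ contains $n(I)$ unperturbed windows, then $n(I)\le\Lambda M$ and
$$\mu(I)\le n(I)|I|^2/M^2\le e^{-3}k(I).$$
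The term of $I$ is thus $O(\mu(I)e^{-2k(I)})$.

The interval $J$ contains $O(M)$ unperturbed windows, and each lies in at most $y$ intervals of length $y$. So the sum of $\mu(I)$ over the intervals of length $y$ is $O(y^3/M)$. Summing over $y$ gives $z=O(1/M)$, and hence $z\le M^{-1/2}$.

Take $x=\lceil4\log n/\log M\rceil$ and a union bound over the $n$ choices of $J$. With probability at least $1-1/n$ we have $\kappa\le x+O(1)$. Then $L^{O(\kappa+1)}=n^{O(1)}$. The weights play no role in this bound. $\square$

## 5 The algorithm for wide time windows

In this section and the next we assume (A1), (A2) and $M/\log n\to\infty$.

The algorithm solves a relaxation that keeps only two kinds of constraints: those of intervals covering almost the whole horizon, and those within small clusters of short jobs. It then replaces the solution by one of at least the same weight that is evenly spread over time. Lemma 1 will show that the new solution is feasible.

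Take $\varepsilon$ as in Section 4, with also $\varepsilon\le1/\rho$. Then choose a sufficiently small constant $\beta>0$, and put
$$a_0=\lceil\sqrt M\,\rceil,\qquad a_1=\lceil\beta^3M\rceil,\qquad b_0=\lceil b^*+\beta M\rceil,$$
$$\theta=\theta^*-\beta^2M/H,\qquad \nu=\frac{\theta-\rho^+}{\rho-\rho^+}.$$
By (2), $\nu$ stays bounded away from 0 and 1. Jobs with $d_j\le b_0$ are *head* jobs, and the others are *tail* jobs. For large $n$, all jobs released before $a_1$ are head jobs. Fix one type of ratio $\pi$, and let $g$ be its processing time.

**Clusters.** For a finite union $\Omega$ of unit slots, let $k_\Omega$ count the short jobs with $[r_j-P,d_j+P]\subseteq\Omega$. Choose $\Omega$ to maximize $Dk_\Omega-|\Omega|$ and, subject to this, to maximize $|\Omega|$. A dynamic program along the time axis does this in time $O(n^2)$.

The maximal intervals of $\Omega$ are called *blocks*. The $k_C$ jobs counted in a block $C$ form its *cluster*. Deleting a block cannot improve the objective, so $|C|\le Dk_C$.

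Suppose that an interval $I$ contains the windows of $y\ge1$ short jobs that belong to no cluster. Adding $I$, extended by $P$ on both sides, to $\Omega$ must strictly decrease the objective. Hence
$$|I\setminus\Omega|>Dy-2P\ge Py+2P.\tag{4}$$

The following two lemmas are proved in the Appendix.

**Lemma 4** *Statements 1–3 hold whp, with uniform error terms.*

1. *Fix a type and one of the index ranges $j\le\nu n$ and $j>\nu n$, and let $\alpha n$ be the expected number of such jobs. Take any region given by integer bounds on $r$, $d$ and $d-r$, in which $r$ takes at most $4M$ values. Let $A$ be its area within $\{0\le r\le H,\ 0\le d-r\le M\}$. The number of such jobs with $(r_j,d_j)$ in the region is $\alpha A/(KM)+o(M)$.*
2. *For $a_0\le a\le a_1$, the jobs of ratio at least $\pi$ released before $a$ have total length at least $a+gP$.*
3. *Every cluster has $o(\log n)$ jobs. The blocks meeting any interval of length $M$ have total length $o(M)$, and their clusters contain $o(M)$ jobs.*

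*Moreover:*

4. *For fixed $\delta>0$, the probability that some block begins before $\delta M$ is $O(\delta)+o(1)$.*
5. *For fixed $m\ge1$, the expectation of $\sum_{C:\,k_C\ge m}2^{k_C}$ is $O(n/M^m)$.*

Define
$$F(x)=\int_0^{\min\{x,H\}}\min\Big\{1,\frac{x-r}{M}\Big\}\,dr,\qquad
G(a)=\int_0^a\psi(r)\min\Big\{1,\frac{b_0-r}{M}\Big\}\,dr,$$
where $\psi(r)=\rho$ for $r<a_1$ and $\psi(r)=\theta$ otherwise. Thus $F(x)$ is the work due by time $x$ per unit of load. The value $G(a)$ is the length of the head jobs released before $a$ that we intend to accept. Put $s^*=b_0-G(H)$.

**Lemma 5** *If $\beta$ is small enough and $n$ is large, then*

1. $F'(b^*+yM)=(1/\theta^*-y)^+$ *for* $y\ge0$;
2. $x-\theta F(x)\ge\beta^2M/2$ *for* $x\ge\varepsilon M$;
3. $\beta^2M/2\le s^*\le2\rho\beta^2M$;
4. $G(a)-a\ge c\min\{a,M\}$ *for $0\le a\le H$, with a constant $c>0$.*

The relaxation maximizes $w(S)$ subject to
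$$\sigma_S([a,b])\ge0\qquad\text{for all }0\le a\le a_0,\ b\ge b_0,\tag{5}$$
$$\text{the jobs of }S\text{ in each cluster form a feasible set.}\tag{6}$$

**Proposition 2** *Whp, every set $S$ satisfying (5) and (6) can be converted in time $O(n^2)$ into a feasible schedule of weight at least $w(S)$.*

**Proof.** Fix $0<\delta\le\beta$. Assume statements 1–3 of Lemma 4, and assume that no block begins before $\delta M$. We show that the construction succeeds for large $n$. It does not depend on $\delta$, so Lemma 4(4) then gives the proposition. Note that all cluster jobs are head jobs released after $a_0$.

Let $S_0$ and $Z$ be the sets of head and tail jobs of $S$. Put
$$\Delta=\max_{0\le a\le a_0}\big(a-p(\{j\in S:r_j<a\})\big),\qquad s=b_0-\Delta-p(S_0).$$
Then $0\le\Delta\le a_0$, and (5) is equivalent to
$$p(\{j\in Z:d_j\le b\})\le s+b-b_0\qquad\text{for all }b\ge b_0.\tag{7}$$

*Step 1: the tail.* We change $Z$ and $s$ until $|s-s^*|\le gP$. Each change preserves (7) and the residue of $s$ modulo $g$, and does not decrease $w(Z)-\pi s$.

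Suppose that $s<s^*-gP$. By (2), there is a constant $y>0$, independent of $\beta$, with $\rho(1/\theta^*-2y)\ge1+y$. We may assume $\beta\le y$ and $4\rho\beta^2\le y^2$. By Lemmas 4(1) and 5(1), the jobs of ratio at least $\pi$ that are due in $(b_0,b_0+yM]$ have total length at least $(y+y^2)M-o(M)$. By (7) and Lemma 5(3), those in $Z$ have total length at most $(y+y^2/2)M$. So at least $g$ of them are outside $Z$. Using Lemma 2, add between 1 and $g$ of them with total length divisible by $g$. Increase $s$ by that length.

Suppose that $s>s^*+gP$. Take the $g$ jobs of $Z$ of ratio at most $\pi$ that have the smallest due dates. Remove a nonempty subset of them with total length divisible by $g$, and decrease $s$ by that length. If $Z$ has fewer than $g$ such jobs, just decrease $s$ by $g$.

In this second case, (7) is preserved for each $b$ by which $g$ such jobs were due. For any other $b$, its left side is at most
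$$gP+(\rho^+/\theta^*)(b-b_0)+o(M)\le s^*+b-b_0 .$$
The new $s$ is at least $s^*$, so (7) holds again.

There are $O(n)$ changes. For the final value of $s$, put $V=b_0-\Delta-s$. Then $V=G(H)+o(M)$ and $V\equiv p(S_0)\pmod g$.

*Step 2: the head.* Initially let $Y$ consist of the head jobs of ratio greater than $\pi$, together with the head jobs of ratio $\pi$ that satisfy $r_j<a_1$ or $j\le\nu n$. We make three corrections.

(i) Add the jobs of $S_0$ released before $a_0$, and make $Y$ agree with $S$ on every cluster.

(ii) Using Lemma 2(3), undo fewer than $g$ of the differences between $Y$ and $S_0$, so that $p(Y)\equiv p(S_0)\pmod g$.

(iii) Write $R(a)=p(\{j\in Y:r_j<a\})$. Divide $[a_1,H)$ into pieces of length between $\min\{M,H\}/8$ and $\min\{M,H\}/2$, and treat them from left to right. In each piece, add or remove head jobs of the fixed critical type that are released there and belong to no cluster. Do so until $|R(a)-G(a)|\le g$ at the right end $a$ of the piece. In the last piece, make $p(Y)=V$ instead, which (ii) permits.

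By Lemma 4, each piece needs $o(M)$ changes in (iii). It has $\Omega(M)$ candidates inside $Y$ and $\Omega(M)$ outside $Y$, so the corrections can be made.

Jobs in $Y\setminus S_0$ have ratio at least $\pi$, and jobs in $S_0\setminus Y$ have ratio at most $\pi$. Hence
$$w(Y)-\pi p(Y)\ge w(S_0)-\pi p(S_0).\tag{8}$$
The difference $p(Y)-p(S_0)$ equals the decrease of $s$ in Step 1. Since $w(Z)-\pi s$ did not decrease, the set $S'=Y\cup Z$ satisfies $w(S')\ge w(S)$.

We next bound the slacks of $S'$. Among the jobs released in any interval of length $M$, the corrections affect $o(M)$. Thus Lemma 4(1) and (iii) give $R(a)=G(a)+o(M)$ uniformly on $[0,H]$.

Let $I=[a,b]$ with $0\le a\le H$. To estimate $p(Y(I))$, use $R$ for the jobs released before $b-M-P$, and Lemma 4(1) for the rest. This gives
$$p(Y(I))\le\theta F(|I|)+\rho a_1+o(M).$$
By Lemma 5(2), for small $\beta$,
$$\sigma_{S'}(I)\ge\beta^2M/4\qquad\text{if }b\le b_0\text{ and }|I|\ge\varepsilon M.\tag{9}$$
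From $p(Y)=V$ and (7) we obtain
$$\sigma_{S'}(I)\ge\Delta+R(a)-a\qquad\text{if }b>b_0.\tag{10}$$
The right side of (10) is at least $c\min\{a,M\}-o(M)$ by Lemma 5(4). It is also nonnegative. For $a\le a_0$ this follows from (i) and the definition of $\Delta$. For $a_0\le a\le a_1$ it follows from Lemma 4(2), and for $a\ge a_1$ from the preceding estimate.

*Step 3: the clusters.* Let $C=[u,v]$ be a block. By (6), the selected jobs of its cluster can be scheduled in $[u+P,v-P]$. Add to them enough unit jobs of $Y$ to bring their total length to $|C|-P$. These *fillers* must belong to no cluster, be released no earlier than $u/2$, and have windows containing $C$. Different blocks receive different fillers.

Fillers can be chosen greedily. By (A1) and Lemma 4, $Y$ has $\Omega(M)$ unit jobs outside clusters that are released in $[\max\{u/2,u-M/2\},u]$ and due in $[v,v+\beta M/2]$. Only blocks within distance $M+P$ of $C$ can use these jobs, and those blocks have total length $o(M)$.

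Replace the selected cluster jobs and their fillers by one *composite* job of length $|C|-P$ with window $C$. Wherever this job is placed in $C$, it covers $[u+P,v-P]$. We can then put back the cluster schedule and give the remaining slots to the fillers. It therefore suffices to verify Lemma 1 for the resulting set $S''$.

By (4), no interval spanned by a composite job contains a window of $S''$. So we need only show that $\sigma_{S''}(I)\ge P$, or that $\sigma_{S''}(I)\ge0$ and no job spans $I$. We may shrink $I=[a,b]$ to the smallest interval containing the same windows, so $0\le a\le H$.

Suppose that $|I|\le\varepsilon M$, and that $I$ contains $y$ ordinary and $z$ composite windows, where $y+z\ge1$. Its slack is at least $|I\setminus\Omega|+Pz-Py$. This is at least $P$, by (4) if $y\ge1$ and trivially if $y=0$.

Suppose that $|I|>\varepsilon M$. Passing from $S'$ to $S''$ adds to $I$ only those fillers whose blocks lie in $I$ but whose windows do not. These blocks are within distance $M+P$ of an end of $I$, so the slack decreases by $o(M)$. If $b\le b_0$ or $a\ge\delta M/2$, then (9) or (10) leaves a slack of at least $P$.

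In the remaining case $b>b_0$ and $a<\delta M/2$. Then $I$ contains the windows of all fillers, so its slack stays nonnegative. Also $|I|>M+P$, so no job spans $I$. $\square$

**Theorem 4** *Assume (A1), (A2) and $M/\log n\to\infty$. Whp, an optimal schedule of a standard random instance is found, and proved optimal, in time $O(n^2)$.*

**Proof.** By Proposition 2 it suffices to optimize over (5) and (6). This optimum is an upper bound on $\mathrm{OPT}$, so it also certifies the schedule.

Replace $r_j$ by $\min\{r_j,a_0\}$ and $d_j$ by $\max\{d_j,b_0\}$. The new release dates and due dates can be sorted by one common order. Condition (5) says exactly that $S$ meets the new dates when processed in this order. As in [13], we scan the jobs and keep the best weight for each of the $O(n)$ possible completion times.

Whp all cluster jobs have the new window $[a_0,b_0]$, so each cluster can be handled in one step. For a cluster of $k$ jobs, we compute the best feasible subset of each total length up to $Pk$. Dynamic programming over subsets takes time $2^kk^{O(1)}$, which is $n^{o(1)}$ by Lemma 4(3). The step itself takes time $O(nk)$. The total is $O(n^2)$. $\square$

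The ranges of Theorems 2 and 4 overlap. Under (A1) and (A2), standard random instances are therefore solvable in polynomial time whp for every $M=O(n)$.

## 6 The number of infeasibility cuts

Let $\chi$ be the least number of no-good cuts whose addition to the master problem (1) makes its optimal value equal to $\mathrm{OPT}$. The infeasible sets may be chosen freely, so a lower bound on $\chi$ also applies to the tightened no-good cuts of [16].

The threshold comes from the fact that (1) detects all infeasible pairs, but not all infeasible triples.

**Lemma 6** *No solution of (1) contains an infeasible pair of jobs.*

**Proof.** If $\{i,j\}$ is infeasible, then
$$r_i+p_i+p_j>d_j,\qquad r_j+p_i+p_j>d_i .$$
Let $m_i$ and $m_j$ be the margins. Adding the inequalities gives $p_i+p_j>m_i+m_j$, so by symmetry we may assume $p_i>m_j$. All four terms in the definition of $c_i(W_j)$ then exceed $m_j$. Hence $c_i(W_j)+c_j(W_j)>m_j+p_j=|W_j|$. $\square$

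**Example.** Let $p\ge2$. Take two jobs of length $p$ with window $B=[0,2p+1]$, and a unit job with window $[p-1,p]$. The unit job leaves gaps of lengths $p-1$ and $p+1$, so the triple is infeasible. Its proper subsets are feasible, and its total length is $|B|$.

Nevertheless, for every interval $I$ the three coefficients satisfy
$$\sum_l c_l(I)\le|I\cap B|.\tag{11}$$
This is clear if the long jobs have coefficient 0. Otherwise $I$ overlaps both $[0,p]$ and $[p+1,2p+1]$, and so contains $[p,p+1]$. The overlaps of $I$ with these three intervals bound the three coefficients.

**Theorem 5** *Consider standard random instances satisfying (A1) and (A2).*

1. *If $M/n^{1/3}\to\infty$, then $\chi=0$ whp.*
2. *Suppose that $M/\log n\to\infty$, that $M/n^{1/3}\to0$, and that some type with $p\ge2$ has ratio greater than $\pi$. Then whp $\chi=\Theta(n/M^3)$, and the optimal value of (1) exceeds $\mathrm{OPT}$ by $\Theta(n/M^3)$.*

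**Proof.** *Upper bounds.* Add the no-good cuts of all infeasible subsets of the clusters that have at least three jobs. By Lemma 6, every solution of the resulting problem satisfies (5) and (6). By Proposition 2, whp
$$\chi\le\sum_{C:\,k_C\ge3}2^{k_C}.\tag{12}$$
The expectation of this sum is $O(n/M^3)$ by Lemma 4(5). This proves statement 1.

Now let $n/M^3\to\infty$. By Lemma 4(5) and Markov's inequality, clusters of four or more jobs contribute $o(n/M^3)$ to (12) whp.

Count the triples of jobs whose windows lie in a common interval of length $3D$. For fixed $m$, the expected number of $m$-tuples with windows in a common interval of bounded length is $O(n/M^m)$. Disjoint triples are independent, so our count has mean and variance $O(n/M^3)$. By Chebyshev's inequality, the sum in (12) is $O(n/M^3)$ whp.

Deleting all clusters of three or more jobs from a solution of (1) gives a solution of (5) and (6). So the gap in value is also $O(n/M^3)$.

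*Lower bounds.* Fix a type with $p\ge2$ and ratio greater than $\pi$. Call a triple *bad* if it is a translate of the Example, formed by two jobs of this type and a unit job of the largest ratio. The number of bad triples has mean $\Theta(n/M^3)$ and, as above, variance $O(n/M^3)$.

By (4), every bad triple lies in a cluster. Whp only $o(n/M^3)$ triples lie in clusters of four or more jobs. Hence whp there are $\Omega(n/M^3)$ clusters that consist of exactly one bad triple.

Let $S$ be an optimal feasible set, and let $\Gamma$ be a group of at least $g$ such clusters. Apply the construction of Proposition 2 to $S$ with one change: in correction (i), put all jobs of $\Gamma$ into $Y$. Call the resulting set $S_\Gamma$.

The set $S$ misses a job of each bad triple, and that job has ratio greater than $\pi$. Correction (ii) undoes fewer than $g$ additions. So the argument for (8) gives
$$w(S_\Gamma)\ge\mathrm{OPT}+c'(|\Gamma|-g+1)\tag{13}$$
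for a constant $c'>0$.

In Step 3, treat each completely selected bad triple as if it occupied its interval $B$. We obtain a feasible schedule of all other jobs of $S_\Gamma$ that leaves these intervals free. By (11), $S_\Gamma$ satisfies (1). Taking all the bad clusters as one group in (13) proves the lower bound on the gap.

Finally, form $\Omega(n/M^3)$ disjoint groups of $g$ clusters. By (13), each set $S_\Gamma$ must be cut off. For distinct groups $\Gamma$ and $\Gamma'$, the set $S_{\Gamma'}$ agrees with $S$ on the clusters of $\Gamma$. Hence $S_\Gamma\cap S_{\Gamma'}$ contains only a proper subset of each triple of $\Gamma$, and the schedule just constructed shows that it is feasible. No no-good cut can therefore exclude both sets, and $\chi=\Omega(n/M^3)$. $\square$

**Remark.** Theorem 5 concerns the optimal value of the master problem. Even when $\chi=0$, some of its optimal solutions may be infeasible. Whp, Proposition 2 converts any of them into an optimal schedule when $M/n^{1/3}\to\infty$. We do not bound the size of the branch-and-bound tree.

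## 7 Conclusions

With bounded processing times, the strongly $\mathcal{NP}$-hard problem $1\mid r_j\mid\sum w_jU_j$ is solvable in polynomial time whp on standard random instances satisfying (A1) and (A2), whatever the width of the windows. When $M\gg\log n$, the gap of the master problem is caused entirely by small clusters of jobs with short windows. Clusters of three jobs disappear at $M\approx n^{1/3}$. This agrees qualitatively with the finding of [16] that narrow windows need more cuts and yield smaller infeasible sets. Streeter and Smith [19] obtained asymptotic results of a similar flavour for random job shops.

Our results are asymptotic and give no numerical prediction for instances with a few hundred jobs. The degrees of the polynomials in Theorems 2 and 3 depend on $P$ and on the other constants of the models. We have not treated exceptional loads, or underloaded instances with wide windows. Two further questions are whether (A1) can be removed, and whether the threshold $n^{1/3}$ persists for continuously distributed processing times.

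## Appendix

**Proof of Lemma 4.**

1. Each count is a sum of independent indicators with mean $\alpha A/(KM)+O(1)=O(M)$. There are polynomially many distinct counts. By the Chernoff bound, whp all of them deviate from their means by $O(\sqrt{M\log n})=o(M)$.

2. The total length is a sum of independent variables in $[0,P]$, with mean $\rho a+O(1)$. Since $\rho>1$, it is below $a+gP$ with probability $e^{-\Omega(a)}$. The sum of these probabilities over $a\ge a_0$ tends to 0.

3. By optimality, a block is the union of the intervals $[r_j-P,d_j+P]$ of its cluster. Its left end $u$ therefore lies in $[-P,H]$. If it has $k$ jobs, their windows lie in $[u,u+Dk]$. So a block with given $u$ and $k$ exists with probability at most $\gamma_k$.

   Fix $\eta>0$. For $\eta\log n\le k\le\log n$, the base of the power defining $\gamma_k$ tends to 0, so eventually $\gamma_k\le n^{-2}$. For $k>\log n$ we use $\gamma_k\le e^{-2k}$. A union bound shows that whp no cluster has $\eta\log n$ or more jobs. This proves the first assertion.

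   Consequently all blocks have length at most $\log n$, and so do the windows of all cluster jobs. By statement 1, only $o(M)$ such jobs are released in any interval of length $3M$. The inequality $|C|\le Dk_C$ gives the second assertion.

4. The probability is at most $(\delta M+P+1)\sum_k\gamma_k$. Apply (3) with $m=1$.

5. The expectation is at most $(H+P+1)\sum_{k\ge m}2^k\gamma_k$. Apply (3). $\square$

**Proof of Lemma 5.** Put $x_0=\max\{H,M\}$. We have $F'(x)=|[x-M,x]\cap[0,H]|/M$. So $F$ is convex on $[0,x_0]$ and constant after $H+M$. In between,
$$F(x)=H-\frac{(H+M-x)^2}{2M}.$$
In particular, $F(x_0)\ge H/2$.

Since $(H+M)^2-b^{*2}=2HM$, we have $H+M-b^*=M/\theta^*$. This gives statement 1. It also gives $F(b^*)=b^*/\theta^*$, and hence
$$x-\theta^*F(x)=\frac{\theta^*(x-b^*)^2}{2M}\qquad\text{for }x_0\le x\le H+M.\tag{14}$$

For $x\ge x_0$ it follows that
$$x-\theta F(x)\ge(\theta^*-\theta)F(x)\ge\beta^2M/2 .$$
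At $x=\varepsilon M$, the bounds $F(x)\le x^2/(2M)$ and $\theta\varepsilon\le1$ give $x-\theta F(x)\ge\varepsilon M/2$. The function $x-\theta F(x)$ is concave on $[0,x_0]$. Statement 2 follows when $\beta^2\le\varepsilon$.

For small $\beta$ we have $a_1\le H/2$ and $a_1+M\le b_0\le H+M$. Thus $G(H)=\theta F(b_0)+(\rho-\theta)a_1$. By (14),
$$s^*=\Big(\frac{\theta^*}{2}+\frac{F(b_0)}{H}-(\rho-\theta)\beta\Big)\beta^2M+O(1).$$
Since $1\le\theta^*<\rho$ and $1/2\le F(b_0)/H\le1$, statement 3 follows for small $\beta$.

Finally, $G(a)-a$ is concave on $[0,H]$ and equals $(\rho-1)a$ on $[0,a_1]$. Its value at $H$ is $b_0-H-s^*\ge\beta M/2$. This proves statement 4. $\square$
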